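# How Many Neighbors Does Bias Adjustment Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nearest neighbor estimates of a regression function of $K$ covariates are often too biased for root-$N$ inference. Imbens and Porter (2005) remove the bias by fitting a polynomial to a fixed number of neighbors, roughly $2.60^K$ of them. We show that exponentially fewer suffice if the function is smoother. Suppose the covariates have a density bounded above and away from zero on a convex body, and the function has $m$ bounded derivatives. Then $m$ neighbors selected along a curve give bounded variance and a uniform conditional bias of order $(\log N/N)^{a_m}$, where $a_m=\sum_{j=1}^m 1/(1+(K-1)j)$. Hence $\lceil e^{K/2}\rceil\approx1.65^K$ neighbors give bias $o_p(N^{-1/2})$. No linear rule achieves this with fewer than $1.5^K/(K+1)$ neighbors, whatever the smoothness. The exponent $a_m$ is optimal for $m\le2$, and optimal to first order as $K\to\infty$ with $\log m=o(K)$. With only the $\lfloor K/2\rfloor+1$ derivatives that Imbens and Porter assume, their number of neighbors can still be divided by a factor of order $K$. We apply the method to the partial linear model.

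Keywords: *Matching, Partially Linear Model, Nearest Neighbor Estimation, Extrapolation*

## 1 Introduction

Many semiparametric estimators average over preliminary estimates of a conditional expectation. A leading example is the estimator of Robinson (1988) for the model
$$\mathbb E[Y|X,Z]=X'\beta+g(Z),$$
which regresses the residual of $Y$ given $Z$ on the residual of $X$ given $Z$. Averaging controls the noise in the preliminary estimates, so bounded variance is enough. It need not control their bias. A single nearest neighbor has bounded variance and requires no bandwidth, but with $Z$ of dimension $K$ its conditional bias is of order $N^{-1/K}$ (Abadie and Imbens, 2006).

Imbens and Porter (2005) fit a polynomial of degree $P$ to $M(P,K)=\binom{K+P}{P}$ well-spread neighbors. Their Theorem 3.2 states that, with $P+1$ derivatives, the uniform bias is below $N^{-\alpha(P+1)}$ for every $\alpha<1/K$. A bias of $o_p(N^{-1/2})$ calls for $P=\lfloor K/2\rfloor$. The number of neighbors is then of order $(27/4)^{K/2}/\sqrt K$, and equals 3,003 when $K=10$.

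Later work retains the full polynomial fit. Holzmann and Meister (2024) obtain the exponent $(P+1)/K$ for matching estimators by least squares on a fixed, larger number of nearest neighbors. Viel, Truquet and Yamane (2025) and Viel (2026) extend this to boundaries and unbounded supports. In numerical analysis, Davydov and Schaback (2016) show that when a fixed pattern of nodes is shrunk, the rate is limited by the degree of the polynomials it reproduces, however smooth the function. This suggests that an exponent costs as many neighbors as the corresponding polynomial has coefficients.

In this paper we show that it can cost far fewer. We place the neighbors at different distances from the target, on a curve that is bent to pass through each of them, and extrapolate in one variable. With $m$ derivatives, $m$ neighbors give the exponent
$$a_m=\sum_{j=1}^m\frac1{1+(K-1)j}\ \ge\ \frac{H_m}{K},\qquad H_m=\sum_{j=1}^m\frac1j .\tag{1.1}$$
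For $K=10$, sixty neighbors give an exponent above $1/2$. For large $K$, the $M(\lfloor K/2\rfloor,K)$ neighbors that give Imbens and Porter an exponent near $0.5$ give one above $0.95$. The extra smoothness is not an idle assumption: with $P+1$ derivatives, a bump in the empty ball around the target rules out any exponent above $(P+1)/K$. We also show that a number of derivatives linear in $K$ retains the exponential saving, and that the original smoothness allows a saving by a factor of order $K$. Finally, we prove a lower bound that covers every selection of $m$ neighbors and every choice of weights.

The extrapolation step is the classical one of Richardson. The closest statistical idea we know is that of Dobriban, Mukherjee, Robins and Wang (2026), who estimate a variance by correcting a close pair with more distant points. Their correction uses a full polynomial fit. Arias-Castro, Donoho, Huo and Tovey (2005) study smooth curves through random points for a different purpose. Weights that cancel the bias only on average over a smooth design density, as in Samworth (2012), solve a different problem. Here the bias is conditional on the covariates, and their density need not be continuous.

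## 2 The Two-Neighbor Case

An informal calculation shows where (1.1) comes from. The observation nearest to an interior point $z$ is at distance about $r_1=N^{-1/K}$. Follow the ray from $z$ through it, and look for a second observation at distance about $r\gg r_1$ from $z$ and within $t$ of the ray. We expect to find one when $rt^{K-1}\approx1/N$.

Now extrapolate linearly along the ray. The second observation receives a weight of order $r_1/r$. Curvature of the regression function contributes a bias of order $r_1r$, and the distance from the ray contributes $r_1t/r$. These balance at $t=r^2$, which gives $r=N^{-1/(2K-1)}$ and the exponent
$$a_2=\frac1K+\frac1{2K-1}.$$
For $K=3$ this is $8/15>1/2$, with two neighbors where a linear fit needs four.

The condition $t=r^2$ says that the ray can be bent, with bounded curvature, to pass through the second observation. More generally, a curve through $z$ and $j-1$ much closer points can be moved by $r^j$ at distance $r$, without leaving those points and with bounded derivatives. The $j$th neighbor may therefore lie anywhere in a tube of volume $r^{1+(K-1)j}$. This gives the $j$th term of (1.1).

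## 3 Nearest Neighbor Estimators with Few Neighbors and Uniformly Small Bias

### 3.1 Definitions

Let $(Z_i,Y_i)$, $i=1,\dots,N$, be a random sample, with $\mathbf Z=(Z_1,\dots,Z_N)$, $\mu(z)=\mathbb E[Y|Z=z]$ and $\sigma^2(z)=\mathbb V(Y|Z=z)$.

**Assumption 3.1** (DESIGN) *The support $\mathbb X\subset\mathbb R^K$ of $Z$, $K\ge2$, is compact and convex with nonempty interior. On $\mathbb X$ the density of $Z$ is bounded and bounded away from zero.*

For a multi-index $\lambda$, let $x^\lambda=\prod_kx_k^{\lambda_k}$ and $|\lambda|=\sum_k\lambda_k$. For an $s$ times continuously differentiable function, $\|\mu\|_s$ is the largest absolute value on $\mathbb X$ of its partial derivatives of orders $0,\dots,s$.

A *rule with $m$ neighbors* estimates $\mu(z)$ by $\sum_iw_iY_i$, where $w$ depends on $(z,\mathbf Z)$ and has at most $m$ nonzero entries. Define
$$B_s(z,w)=\max_{|\lambda|<s}\Big|\sum_iw_i(Z_i-z)^\lambda-1\{\lambda=0\}\Big|+\sum_i|w_i|\,\|Z_i-z\|^s .$$
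By Taylor's theorem,
$$\Big|\sum_iw_i\mu(Z_i)-\mu(z)\Big|\le C_{K,s}\|\mu\|_s\,B_s(z,w).\tag{3.1}$$

Fix $\delta>1$. Let $\hat w(z)$ minimize $B_s(z,w)$ over vectors with at most $m$ nonzero entries and $\sum_i|w_i|\le\delta$, and let $\hat\mu(z)=\sum_i\hat w_i(z)Y_i$. None of $m$, $s$ and $\delta$ changes with the sample size. By construction,
$$\sup_z\mathbb V(\hat\mu(z)|\mathbf Z)\le\delta^2\sup_z\sigma^2(z).$$
To bound the bias it is enough to exhibit feasible weights with small $B_s$.

### 3.2 Feasibility

By convexity there are $\kappa\in(0,1]$ and $\tau_0>0$ such that every $z\in\mathbb X$ has a unit vector $v$ with
$$z+\tau v+y\in\mathbb X\qquad\text{whenever }0\le\tau\le\tau_0,\ \|y\|\le\kappa\tau.\tag{3.2}$$
(Point $v$ toward a ball inside $\mathbb X$.) For a constant $C_0$, put
$$r_j=(C_0\log N/N)^{1/(1+(K-1)j)},\qquad j=1,\dots,m .$$
Note that $r_j/r_{j+1}\to0$. Starting from $p_0=0$, at step $j$ select a sample point $z+\tau_jv+y_j$ in the tube
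$$\mathbb T_j=\{z+\tau v+y:\ r_j\le\tau\le2r_j,\ y\perp v,\ \|y-p_{j-1}(\tau)\|\le\kappa r_j^j/2\}.\tag{3.3}$$
Then update
$$p_j(\tau)=p_{j-1}(\tau)+b_j\,\tau\prod_{i<j}(\tau-\tau_i),\tag{3.4}$$
with the vector $b_j$ chosen so that $p_j(\tau_j)=y_j$. The curve $\Gamma(\tau)=z+\tau v+p_m(\tau)$ passes through $z$ and all $m$ selected points.

**Lemma 3.1** (FEASIBILITY) *Suppose Assumption 3.1 holds and $C_0$ is large enough. With probability approaching one:*

*(i) every tube of the form (3.3) that lies in $\mathbb X$, for any $z$, $v$ and polynomial $p_{j-1}$ of degree below $j$, contains a sample point;*

*(ii) the selection can be completed for every $z\in\mathbb X$, with $\|b_j\|\le2^{j-2}\kappa$.*

**Proof:** See Appendix.

### 3.3 Bias Reduction

**Lemma 3.2** (EXTRAPOLATION) *Let $0<\tau_1<\dots<\tau_n\le1$ with $\tau_{j+1}\ge2\tau_j$, and let $w_j=\prod_{i\ne j}\tau_i/(\tau_i-\tau_j)$. Then $\sum_jw_j=1$ and $|w_j|\le2^{n-1}\prod_{i<j}(\tau_i/\tau_j)$. For any polynomial curve $\Gamma$ and polynomial $q$,*
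$$\Big|\sum_jw_j\,q(\Gamma(\tau_j))-q(\Gamma(0))\Big|\le C\prod_j\tau_j,$$
*where $C$ depends only on $n$ and on bounds for the degrees and coefficients of $\Gamma$ and $q$.*

**Proof:** See Appendix.

**Theorem 3.1** (UNIFORM BIAS REDUCTION) *Suppose Assumption 3.1 holds, $s\ge m$, and $\|\mu\|_s<\infty$. Then*
$$\sup_{z\in\mathbb X}\big|\mathbb E[\hat\mu(z)|\mathbf Z]-\mu(z)\big|=O_p\big((\log N/N)^{a_m}\big).$$

**Proof:** See Appendix.

This theorem asks for one derivative per neighbor. The next result asks for fewer.

**Theorem 3.2** (LIMITED SMOOTHNESS) *Suppose Assumption 3.1 holds and $\|\mu\|_s<\infty$. Then*
$$\sup_{z\in\mathbb X}\big|\mathbb E[\hat\mu(z)|\mathbf Z]-\mu(z)\big|=O_p\big((\log N/N)^{D/K}\big)$$
*in each of the following cases.*

*(i) $D>0$, $\eta>0$, $s\ge C_\eta D$ and $m\ge C_\eta e^{(1+\eta)D}$, where $C_\eta$ depends only on $\eta$.*

*(ii) $P=\lfloor K/2\rfloor$, $s=P+1$, $D=P+3/4$ and $m\ge C_*M(P,K)/K$, where $C_*$ is an absolute constant.*

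**Proof:** See Appendix.

Taking $D=(K+1)/2$ in (i) gives a bias of $o_p(N^{-1/2})$ with $O(K)$ derivatives and $O(e^{(1+\eta)K/2})$ neighbors. In (ii) we also have $D>K/2$, and the smoothness is exactly that of Imbens and Porter. The constant $C_*$ from our proof is large, so the saving in (ii) appears only for large $K$.

### 3.4 Lower Bounds

Let $\bar a(m,K)$ be the smallest of those among the following numbers that apply:
$$\min_{1\le k\le K}\Big(m\Big/\tbinom Kk\Big)^{1/k},\qquad \frac{H_m}{K-m+1}\ \ (\text{if }m\le K),\qquad a_2\ \ (\text{if }m=2).$$

**Theorem 3.3** (LIMITS TO BIAS REDUCTION) *Suppose Assumption 3.1 holds. Fix $z\in\mathbb X$ and $a>\bar a(m,K)$. With probability approaching one, every $w\in\mathbb R^N$ with at most $m$ nonzero entries satisfies*
$$\max_{|\lambda|\le mK}\Big|\sum_iw_i(Z_i-z)^\lambda-1\{\lambda=0\}\Big|\ge N^{-a}.$$

**Proof:** See Appendix.

The weights here are unrestricted. The unfavorable regression functions are monomials, so no amount of smoothness avoids the bound.

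To compare the bounds, consider rules with $m$ neighbors and bounded weights, and take the supremum of the absolute conditional bias over $z\in\mathbb X$ and $\|\mu\|_s\le1$. Let $a^*(m,K)$ be the supremum of the $a$ for which some rule and some $s$ make this $O_p(N^{-a})$. Let $m^*(K)$ be the smallest $m$ for which some rule and some $s$ make it $o_p(N^{-1/2})$.

**Corollary 3.1** (THE NUMBER OF NEIGHBORS) *Under Assumption 3.1:*

*(i) $a^*(m,K)=a_m$ for $m=1,2$;*

*(ii) $a^*(m,K)=(1+o(1))H_m/K$ as $K\to\infty$, along any sequence with $\log m=o(K)$;*

*(iii) $(3/2)^K/(K+1)\le m^*(K)\le\lceil e^{K/2}\rceil$.*

**Proof:** See Appendix.

Table 1 gives numerical values. The lower bounds concern the conditional bias at a point. They do not restrict estimators whose errors cancel across units.

## 4 Estimation of Robinson's Partial Linear Model

We observe a random sample of $(X_i,Z_i,Y_i)$, with $X_i\in\mathbb R^L$ and
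$$Y_i=X_i'\beta+g(Z_i)+U_i,\qquad\mathbb E[U_i|X_i,Z_i]=0.$$
Write $\mu_X(z)=\mathbb E[X|Z=z]$. Inference on $\beta$ requires, besides small bias, that no unit receive too much weight as a neighbor of others. We therefore choose the weights jointly.

Let $\ell(i)$ be the nearest neighbor of unit $i$ in terms of $Z$. Choose a set $\mathcal I$ of retained units and, for each $i\in\mathcal I$, a vector $w_i$ with $w_{ii}=0$ and at most $m$ nonzero entries. Put $R_{ij}=w_{ij}-1\{j=\ell(i)\}$ for $i\in\mathcal I$, and $R_{ij}=0$ otherwise. For a fixed $\gamma>0$, the choice is made to minimize
$$Q=1-\frac{|\mathcal I|}N+\max_i\sum_j|R_{ij}|+\max_j\sum_i|R_{ij}|+N^\gamma\max_{i\in\mathcal I}B_m(Z_i,w_i).$$

**Lemma 4.1** (JOINT FEASIBILITY) *If Assumption 3.1 holds and $a_m>\gamma$, the minimum of $Q$ is $o_p(1)$.*

**Proof:** See Appendix.

Let $A$ be the $N\times N$ matrix with entries $1\{j=i\}-w_{ij}$ in rows $i\in\mathcal I$, and zeros in the other rows. Let $A_0$ have entries $1\{j=i\}-1\{j=\ell(i)\}$. Stacking the observations, define
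$$\tilde X=AX,\qquad\tilde Y=AY,\qquad\hat\beta=(\tilde X'\tilde X)^{-1}\tilde X'\tilde Y.$$
With $q_j'$ the $j$th row of $A'AX$, define
$$\hat V=(\tilde X'\tilde X)^{-1}\Big(\sum_jq_jq_j'\,(Y_j-X_j'\hat\beta)(\tilde Y_j-\tilde X_j'\hat\beta)\Big)(\tilde X'\tilde X)^{-1}.$$
The product of an outcome and a leave-one-out residual follows Kline, Saggio and Sølvsten (2020).

**Assumption 4.1** (MOMENTS) *$X$ and $\mathbb E[U^4|X,Z]$ are bounded. The smallest eigenvalue of $\mathbb V(X|Z)$ and $\mathbb E[U^2|X,Z]$ are bounded away from zero.*

**Theorem 4.1** (ASYMPTOTIC NORMALITY) *Suppose Assumptions 3.1 and 4.1 hold, $\|g\|_m<\infty$ and $a_m>\gamma$. Suppose also that either (a) $\gamma=1/2$, or (b) $\gamma=1/4$ and each component of $\mu_X$ has finite norm $\|\cdot\|_m$. Then*
$$\hat\beta-\beta=(X'A_0'A_0X)^{-1}X'A_0'A_0U+o_p(N^{-1/2})=O_p(N^{-1/2}),$$
*and $\hat V^{-1/2}(\hat\beta-\beta)\xrightarrow{d}\mathcal N(0,I_L)$.*

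**Proof:** See Appendix.

The leading term is the sampling error of the unadjusted one-neighbor estimator, so the adjustment has no first-order cost in variance. It is enough to take $m=\lceil e^{K/2}\rceil$ in case (a) and $m=\lceil e^{K/4}\rceil$ in case (b). Root-$N$ inference with less smoothness is available from series estimators with many terms (Cattaneo, Jansson and Newey, 2018). The contribution here is the small, fixed number of neighbors.

## 5 Conclusion

For sufficiently smooth regression functions, the number of neighbors needed for negligible bias is exponential in $K$, but with a smaller base than polynomial fitting requires. We have not determined the base: it lies between $3/2$ and $\sqrt e$. Nor have we determined $a^*(m,K)$ exactly for $m\ge3$.

The rates are asymptotic in $N$, with constants that depend on $m$ and $K$. The outermost neighbor approaches the target slowly, and the minimizations that define the estimators are combinatorial. We make no claim about performance at moderate sample sizes.

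## Appendix

Unless stated otherwise, constants $c,C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $N$, $z$ or the sample. We take $N$ large.

**Proof of Lemma 3.1:** The tubes are defined by a bounded number of polynomial inequalities of bounded degree, so they form a class of finite Vapnik–Chervonenkis dimension. For such a class there is a $C$ such that, with probability approaching one, every member with probability at least $C\log N/N$ contains a sample point (Haussler and Welzl, 1987). The volume of $\mathbb T_j$ is $c\,r_j^{1+(K-1)j}=c\,C_0\log N/N$, with $c$ depending only on $K$ and $\kappa$. This proves (i).

For (ii) we use induction. The tube $\mathbb T_1$ lies in $\mathbb X$ by (3.2). Since $\tau_i\le\tau_j/2$ for $i<j$, the selection at step $j$ gives
$$\|b_j\|\le\frac{\kappa r_j^j/2}{\tau_j(\tau_j/2)^{j-1}}\le2^{j-2}\kappa .$$
Hence $\|p_j(\tau)\|\le\tau(\kappa/2+Cr_m)$ for $0\le\tau\le2r_m$. The radius of $\mathbb T_{j+1}$ is $o(r_{j+1})$, so $\mathbb T_{j+1}\subset\mathbb X$ by (3.2), and (i) applies. □

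**Proof of Lemma 3.2:** The $w_j$ are the Lagrange weights for evaluation at zero, so they sum to one. In $|w_j|$, a factor with $i>j$ is at most $2$, and a factor with $i<j$ is at most $2\tau_i/\tau_j$. The interpolation error is $(q\circ\Gamma)^{(n)}(\xi)\prod_j\tau_j/n!$ in absolute value, for some $\xi\in[0,1]$. □

**Proof of Theorem 3.1:** Give the points selected in Lemma 3.1 the weights of Lemma 3.2. Then $\sum_{j\ge2}|w_j|\lesssim r_1/r_2\to0$, so $\sum_j|w_j|\to1$ and the weights are feasible. The first term of $B_s$ is $\lesssim\prod_j\tau_j$. For the second, $\|\Gamma(\tau_j)-z\|\lesssim\tau_j$ and
$$|w_j|\tau_j^s\lesssim\Big(\prod_{i<j}\tau_i\Big)\tau_j^{m-j+1}\le\prod_{i\le m}\tau_i .$$
Thus $B_s\lesssim\prod_jr_j\lesssim(\log N/N)^{a_m}$ uniformly in $z$. Apply (3.1). □

For Theorem 3.2 we need one preliminary result. Let $\Pi_l$ denote the polynomials of degree at most $l$ on $\mathbb R^K$, and put $\rho_l=\lfloor M(l,K)/(K+1)\rfloor+K+1$.

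**Lemma A.1** (SHORT REPRESENTATIONS) *Let $\mathbb B$ be the ball of radius $\kappa$ around a unit vector. Every linear functional $\phi$ on $\Pi_l$ can be written $\phi(q)=\sum_{i=1}^{2\rho_l}c_iq(y_i)$, with $y_i\in\mathbb B$ and $\sum_i|c_i|\le C\|\phi\|$.*

**Proof of Lemma A.1:** We use the theorem of Alexander and Hirschowitz (1995). It states that values and gradients at $\rho$ general points impose $\min\{\rho(K+1),M(l,K)\}$ independent conditions on $\Pi_l$. The exceptions are $l=2$ with $2\le\rho\le K$, and $(K,l,\rho)=(2,4,5),(3,4,9),(4,4,14),(4,3,7)$.

The value $\rho_l$ is not exceptional, and $\rho_l(K+1)\ge M(l,K)$. So there are $\rho_l$ interior points of $\mathbb B$ at which no nonzero $q\in\Pi_l$ vanishes together with its gradient. At these points, with all $c_i=1$, the map $(c,y)\mapsto\sum_{i\le\rho_l}c_i\delta_{y_i}$ into the dual of $\Pi_l$ has surjective derivative. The image of a bounded neighborhood therefore contains a ball around some functional $\phi_0$.

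As in Blekherman and Teitler (2015), write a small $\phi$ as $(\phi_0+\phi)-\phi_0$, and rescale for general $\phi$. Translation shows that $C$ can be taken independent of the center of $\mathbb B$. □

**Proof of Theorem 3.2:** By Lemma 3.1, with probability approaching one every point of $\mathbb X$ is within $h=3r_1\asymp(\log N/N)^{1/K}$ of a sample point. On this event we construct weights with $\sum_i|w_i|\le1+o(1)$ and $B_s\lesssim h^D$.

*Part (i).* Choose $\xi\in(0,1/2)$ with $(1+\eta)(1-\xi)>1$, and put $g_j=(1-\xi)(H_j-1)$. Choose $k\ge2$ with $\sum_{j>k}e^{-(1+\eta)g_j}\le1/2$. Put $\theta_*=\xi/k$ and $t_j=h^{\theta_*+(1-\xi)/j}$. Then
$$h\le t_j^j\ \ (j\le k),\qquad h/t_1\to0,\qquad\prod_{i<j}(t_i/t_j)=h^{g_j}.$$

We claim that, for every real $D$ and every $z\in\mathbb X$, there are weights on at most $2ke^{(1+\eta)D}$ sample points with three properties. The points are within $Ch^{\theta_*}$ of $z$. The absolute weights sum to at most $1+o(1)$. Each monomial of degree below $s$ is reproduced at $z$ with error $O(h^D)$.

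For $D\le0$, zero weights will do. We proceed by induction in steps of $g_{k+1}>0$. Given $D>0$, take $n>k$ with $n\theta_*\ge D$, and start from $\Gamma_0(\tau)=z+\tau v$. For $j\le k$, choose a sample point within $h$ of $\Gamma_{j-1}(t_j)$, and set
$$\Gamma_j(\tau)=\Gamma_{j-1}(\tau)+b_j\tau\prod_{i<j}(\tau-t_i)$$
so that $\Gamma_j(t_j)$ is that point. Then $\|b_j\|\lesssim h/t_j^j\le1$ and $b_1\to0$. So $\Gamma_j(\tau)=z+\tau v+o(\tau)$ on $[0,t_n]$, and these points are in $\mathbb X$ by (3.2).

Apply Lemma 3.2 to $\Gamma_k$ at $t_1,\dots,t_n$. The error is $O(h^D)$, and the $j$th weight is $O(h^{g_j})$. The first $k$ nodes are sample points. For $j>k$, replace evaluation at $\Gamma_k(t_j)$ by the weights that the induction hypothesis provides for $D-g_j$. This adds an error $O(h^D)$, and the absolute weights still sum to $1+o(1)$. The number of points is at most
$$k+\sum_{j>k}2ke^{(1+\eta)(D-g_j)}\le2ke^{(1+\eta)D}.$$
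This proves the claim. If $s\ge D/\theta_*$, the second term of $B_s$ is also $O(h^D)$. So $C_\eta=k/\xi$ works.

*Part (ii).* Take $z=0$ and $\varepsilon=h^D$. For the current weights let $\nu=\delta_0-\sum_iw_i\delta_{Z_i}$ and $|\nu|_l=\max_{|\lambda|=l}|\int x^\lambda d\nu|$. Set $\theta_0=\alpha_0=1$, $t_0=h$, and for $k=1,\dots,P$,
$$\theta_k=\theta_{k-1}-\frac1{8(s-k)^3},\qquad t_k=h^{\theta_k},\qquad\alpha_k=\alpha_{k-1}(t_{k-1}/t_k)^k .$$
Then $\theta_P>0$ and $\alpha_kt_k^s\le h^{s-\pi^2/48}\le\varepsilon$. Also $\alpha_{k-1}t_{k-1}^l\le\alpha_kt_k^l$ for $l\ge k$.

We add weights in stages so that, after stage $k$,
$$|\nu|_l\lesssim\varepsilon\ \ (l\le k),\qquad|\nu|_l\lesssim\alpha_kt_k^l\ \ (k<l\le P).\tag{A.1}$$
Stage $0$ puts weight one on the nearest sample point.

Stage $k\ge1$ consists of rounds $i=0,1,\dots$. Write $t=t_k$ and $\zeta_i=\alpha_k(h/t)^i$. Before round $i$ we will have
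$$|\nu|_l\lesssim\max\{\varepsilon,\zeta_it^l\}\qquad(l\le k).\tag{A.2}$$
For $i=0$ this follows from the previous stage. If $\zeta_i\le\varepsilon$, the stage ends. Otherwise let $l_i$ be the largest $l\le k$ with $\zeta_it^l>\varepsilon$.

The functional $q\mapsto\int q(x/t)\,d\nu$ on $\Pi_{l_i}$ has norm $\lesssim\zeta_i$. Represent it by Lemma A.1, with $\mathbb B$ centered at $v$, using weights $c_j$ and points $y_j$. By (3.2), $ty_j\in\mathbb X$. Add the weight $c_j$ to a sample point within $h$ of $ty_j$.

For $l\le l_i$, the new moments are $\lesssim\zeta_iht^{l-1}=\zeta_{i+1}t^l$. For $l>l_i$, the moments change by $\lesssim\zeta_it^l$. This is at most $\varepsilon$ if $l\le k$, and at most $\alpha_kt^l$ in any case. So (A.2) is maintained, and (A.1) holds when the stage ends.

It remains to count the points. If $l_i=l$, then $\varepsilon<\zeta_it^l\le\varepsilon t^{-(s-k)}$. The upper bound follows from the maximality of $l_i$ when $l<k$, and from $\alpha_kt^s\le\varepsilon$ when $l=k$. Each round multiplies $\zeta_i$ by $h^{1-\theta_k}$. So at most $(s-k)/(1-\theta_k)\le8(s-k)^4$ rounds have $l_i=l$.

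Since $M(l-1,K)\le M(l,K)/3$ for $l\le K/2$, the total number of points is at most
$$1+\sum_{k=1}^P8(s-k)^4\sum_{l\le k}2\rho_l\le C\Big(\frac{M(P,K)}K+K^7\Big)\le C_*\frac{M(P,K)}K,$$
with absolute constants. The weights added after stage $0$ have absolute sum $\lesssim\alpha_1\to0$. The second term of $B_s$ is $\lesssim\sum_k\alpha_kt_k^s\lesssim\varepsilon$, and the first is $\lesssim\varepsilon$ by (A.1). □

The proof of Theorem 3.3 uses two lemmas. For a matrix $F$ with singular values $\sigma_1(F)\ge\sigma_2(F)\ge\cdots$, extended by zeros, put $J(F)=\prod_i\max\{1,\sigma_i(F)\}$. Up to constants depending on the size of $F$, $J(F)$ is the largest absolute minor of $F$, where the empty minor counts as one.

The first lemma says that small bias leaves little room for one coordinate of the neighbors, given the others. It combines the area formula with Bézout's theorem, a standard device in real algebraic geometry (Yomdin and Comte, 2004).

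**Lemma A.2** (ONE MORE COORDINATE) *Let $V$ be an $n\times d$ matrix with rows $v_j'$, and let $v_0\in\mathbb R^d$. Let $\Omega=\mathrm{diag}(\omega_1,\dots,\omega_n)$ with $\omega_j>0$, and let $\varepsilon,b>0$. Let $\mathbb Y(V,\Omega,\varepsilon)$ be the set of $y\in[-b,b]^n$ for which some $w$ with $\omega_j\le|w_j|\le2\omega_j$ satisfies*
$$\Big\|\sum_jw_jv_jy_j^p-v_01\{p=0\}\Big\|\le\varepsilon,\qquad p=0,\dots,n.$$
*Its Lebesgue measure is at most $C/J(\Omega V/\varepsilon)$, where $C$ depends only on $n$, $d$ and $b$.*

**Proof of Lemma A.2:** Let $\Phi(\xi,y)$ stack the vectors $\varepsilon^{-1}(\sum_j\omega_j\xi_jv_jy_j^p-v_01\{p=0\})$ for $p=0,\dots,n$. Put
$$\mathbb W=\{(\xi,y):\ 1/2\le|\xi_j|\le3,\ |y_j|\le b,\ \|\Phi(\xi,y)\|_\infty\le2\}.$$

Fix a minor of the derivative $D\Phi$. Consider the map on $\mathbb R^{2n}$ formed by the components of $\Phi$ that appear in the minor and the variables that do not. It is a polynomial map of degree at most $n+1$, its Jacobian determinant is the minor up to sign, and it sends $\mathbb W$ into a fixed cube. By Bézout's theorem each point has at most $(n+1)^{2n}$ nonsingular preimages. The area formula then bounds the integral of the absolute minor over $\mathbb W$ by a constant. Hence
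$$\int_{\mathbb W}J(D\Phi)\,d\xi\,dy\le C.\tag{A.3}$$

Let $F(y)$ have rows $\varepsilon^{-1}\omega_j(v_j',y_jv_j',\dots,y_j^{n-1}v_j')$. Index the rows of $D\Phi$ by the variables. The block with $p=0$ has $\xi$-derivative $\Omega V/\varepsilon$ and $y$-derivative zero. The blocks with $p\ge1$ have $y$-derivative $\mathrm{diag}(\xi)F(y)$, with columns multiplied by $1,\dots,n$. Taking block triangular minors gives
$$J(D\Phi)\ge c\,J(\Omega V/\varepsilon)\,J(F(y))\quad\text{on }\mathbb W.\tag{A.4}$$

The full $\xi$-derivative $F^+(y)$ is $F(y)$ with the block for $y_j^n$ appended. Every $y_j$ is a root of $\prod_i(x-y_i)$, so the appended block is a bounded linear combination of the others. Thus $J(F^+(y))\le CJ(F(y))$.

Now let $y\in\mathbb Y(V,\Omega,\varepsilon)$, with weights $w$. The section of $\mathbb W$ at $y$ contains $\Omega^{-1}w+\Delta$ whenever $\|\Delta\|\le1/2$ and $\|F^+(y)'\Delta\|\le1$. By the singular value decomposition, this set has volume at least $c/J(F(y))$. Combining this with (A.3) and (A.4) proves the lemma. □

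Take $z=0$. For an invertible $K\times K$ matrix $T$ and $I\subset\{1,\dots,K\}$, let $\psi_I(x)$ be the vector of monomials in the coordinates $(Tx)_t$, $t\in I$, of degree at most $m$ in each. For a set $S$ of sample points, let $d(S,I)$ be the distance from $\psi_I(0)$ to the span of $\{\psi_I(x):x\in S\}$. Given a set $\mathbb M$ of $m$ sample points, define
$$d_k(j)=\min_{S\subset\mathbb M,\,|S|=j}d(S,\{1,\dots,k\}),\qquad u_k(j)=-\frac{\log d_k(j)}{\log N}.$$
Thus $u_k(j)$ is the best exponent available from $j$ points of $\mathbb M$ for functions of $k$ coordinates. It is nondecreasing in $j$ and nonincreasing in $k$. Also $u_k(0)=0$, and $u_0(j)=\infty$ for $j\ge1$.

**Lemma A.3** (RECURSION) *There is a finite set $\mathcal T$ of invertible matrices, depending only on $m$ and $K$, with the following property. Fix $\theta>1$. With probability approaching one, for every $\mathbb M$ there is a $T\in\mathcal T$ such that*
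$$\sum_{t=1}^K\sum_{j=0}^{n-1}\big(u_{k+1}(n)-u_{\min\{t-1,k\}}(j)\big)_+\le\theta n\qquad(0\le k<K,\ 1\le n\le m).\tag{A.5}$$

**Proof of Lemma A.3:** *Step 1: choice of coordinates.* Fix $\mathbb M$. For $S\subset\mathbb M$ and nonempty $I$, $d(S,I)^2$ is the ratio of the Gram determinants of $\psi_I$ on $S\cup\{0\}$ and on $S$. These determinants are polynomials in $T$. They are nonzero polynomials, because a generic linear form separates the points. Their number and degrees are bounded in terms of $m$ and $K$, and the norms of their coefficient vectors depend on $I$ only through $|I|$.

Let $\mathcal T$ be a finite set of invertible matrices on which no nonzero polynomial vanishes identically, up to the largest possible degree of the product of these determinants. For boundedly many polynomials $G_i$ of bounded degree, compactness gives $\|\prod_iG_i\|\ge c\prod_i\|G_i\|$. So some $T\in\mathcal T$ has $\prod_i|G_i(T)|\ge c\prod_i\|G_i\|$. Since each $|G_i(T)|\le C\|G_i\|$, we get $|G_i(T)|\asymp\|G_i\|$ for all $i$. For this $T$, $d(S,I)\asymp d(S,I')$ whenever $|I|=|I'|$. As $d(S,I)$ is nondecreasing in $I$,
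$$d(S,I)\le C\,d(S,I')\qquad\text{whenever }|I|\le|I'|.\tag{A.6}$$

*Step 2: two events.* The density of $TZ$ is bounded and supported in a fixed cube $[-b,b]^K$. So with probability approaching one, for all $T\in\mathcal T$ and all $t$, the numbers $0,(TZ_1)_t,\dots,(TZ_N)_t$ are at least $N^{-3}$ apart. Then, for nonempty $I$, the vectors $\psi_I(x)$, $x\in S\cup\{0\}$, contain a Vandermonde matrix with smallest singular value at least $N^{-C_1}$. Increasing $C_1$ if necessary, $d(S,I)\ge2N^{-C_1}$, and the weights attaining $d(S,I)$ are at most $N^{C_1}$ in absolute value.

Next fix $T$, $k$, $n$, $\varepsilon$ and an $n$-tuple $S$ of distinct sample points. Put $I_t=\{1,\dots,\min(t-1,k)\}$. Let $V_t$ have rows $\psi_{I_t}(x)'$, $x\in S$, let $v_0=\psi_{I_t}(0)$, and let $y^{(t)}$ be the vector of $t$th coordinates $(Tx)_t$, $x\in S$.

Consider the matrices $\Omega$ whose diagonal entries are powers of two in $[N^{-C_1},N^{C_1}]$. Let $\Lambda_t$ be the largest $J(\Omega V_t/\varepsilon)$ over those with $y^{(t)}\in\mathbb Y(V_t,\Omega,\varepsilon)$, and let $\Lambda_t=1$ if there are none. By Lemma A.2, the integral of $\Lambda_t$ over $y^{(t)}$ is at most $C(\log N)^n$, whatever the earlier coordinates. Moreover, $\Lambda_t$ does not depend on later coordinates. Integrating in the order $t=K,\dots,1$ gives
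$$\mathbb E\prod_t\Lambda_t\le C(\log N)^{nK}.$$
Fix $\eta\in(0,\theta-1)$. By Markov's inequality and a union bound, with probability approaching one,
$$\prod_{t=1}^K\Lambda_t\le N^{n+\eta}\tag{A.7}$$
for all $T\in\mathcal T$, all $k$, $n$ and $S$, and all powers of two $\varepsilon\in[N^{-C_1},N]$.

*Step 3: the inequality.* Work on both events. Given $\mathbb M$, choose $T$ as in Step 1. Let $S=\{x_1,\dots,x_n\}$ attain $d_*=d_{k+1}(n)$. By (A.6), for each $t$ there are weights $w$ with
$$\Big\|\sum_iw_i\psi_{I_t\cup\{t\}}(x_i)-\psi_{I_t\cup\{t\}}(0)\Big\|\le Cd_*.$$
Replace any weight smaller than $d_*$ in absolute value by $d_*$, which changes only the constant. Then $y^{(t)}\in\mathbb Y(V_t,\Omega,\varepsilon)$ for an $\Omega$ as in Step 2, with $\omega_i\le|w_i|\le2\omega_i$. Here $\varepsilon\asymp d_*$ is a power of two, common to all $t$.

For $0\le j<n$, choose $j$ rows of $\Omega V_t$ that span the largest $j$-dimensional volume. If the rank is below $j$, choose $j$ rows that span the row space. The largest $j$-dimensional volume is $\asymp\sigma_1\cdots\sigma_j$. So every row is within $C\sigma_{j+1}(\Omega V_t)$ of the span of the chosen rows. Since $v_0$ is within $\varepsilon$ of a bounded combination of the rows,
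$$d_{|I_t|}(j)\le\varepsilon+C\sigma_{j+1}(\Omega V_t).$$
Therefore
$$\Lambda_t\ge c\prod_{j=0}^{n-1}\max\{1,\ d_{|I_t|}(j)/d_*\}.$$
Insert this in (A.7) and take logarithms to obtain (A.5). □

**Proof of Theorem 3.3:** Let $\mathbb M$ be a set of $m$ sample points containing the support of $w$, and take $T$ from Lemma A.3. The entries of $\psi_{\{1,\dots,K\}}$ are polynomials of degree at most $mK$ with bounded coefficients. So the maximum in the theorem is at least $cN^{-u_K(m)}$. Since $\theta>1$ is arbitrary, it suffices to show that $u_K(m)\le\theta\bar a(m,K)$.

*The first bound.* For $0<u\le u_K(m)$, let $n_k(u)=\min\{j:u_k(j)\ge u\}\le m$. Apply (A.5) with $n=n_{k+1}(u)$, keeping only the terms with $t>k$. For $j\ge n$ we have $u_k(j)\ge u$. Hence
$$\theta\,n_{k+1}(u)\ge(K-k)\sum_{j=0}^m(u-u_k(j))_+=(K-k)\int_0^un_k(u')\,du'.$$
As $n_0(u)=1$, induction gives $m\ge n_k(u)\ge\binom Kk(u/\theta)^k$ for every $k$.

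*The second bound.* Let $n\le m\le K$. Apply (A.5) with $k=n-1$, keep the terms with $t\ge n$, and use $u_{n-1}(j)\le u_j(j)$. This gives
$$n\,u_n(n)\le\sum_{j=1}^{n-1}u_j(j)+\frac{\theta n}{K-m+1}.$$
Since $\sum_{j<n}H_j+n=nH_n$, induction yields $u_K(m)\le u_m(m)\le\theta H_m/(K-m+1)$.

*The third bound.* With $(k,n)=(0,1)$, (A.5) gives $u_1(1)\le\theta/K$. With $(k,n)=(1,2)$, it then gives
$$u_2(2)+(K-1)\big(2u_2(2)-\theta/K\big)\le2\theta .$$
This is $u_2(2)\le\theta a_2$, and $u_K(2)\le u_2(2)$. □

**Proof of Corollary 3.1:** The bound on $B_s$ in the proof of Theorem 3.1, together with Theorem 3.3, gives $H_m/K\le a_m\le a^*(m,K)\le\bar a(m,K)$. Part (i) follows.

For (ii), use the second bound in $\bar a$ when $m\le\sqrt K$. Otherwise use the first with $k=\lceil\log m\rceil$, which gives
$$\bar a(m,K)\le\frac{e\,(k!)^{1/k}}{K-k}=(1+o(1))\frac{H_m}K.$$

For (iii), a bias of $o_p(N^{-1/2})$ forces $m\ge\binom Kk2^{-k}$ for $k=0,\dots,K$. Summing over $k$ gives the lower bound. The upper bound follows from $H_m>\log m$. □

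**Proof of Lemma 4.1:** Call $(z_0,\dots,z_j)$ a *chain* if $0<\|z_1-z_0\|\le3r_1$ and $z_2,\dots,z_j$ lie in the successive tubes (3.3). The tubes are formed with $z=z_0$, $\tau_1=\|z_1-z_0\|$, $v=(z_1-z_0)/\tau_1$ and $p_1=0$. A single point is a chain with $j=0$.

Discard the units within $3r_m$ of the boundary of $\mathbb X$. There are $o_p(N)$ of them. By Lemma 3.1(i) and the induction used for Lemma 3.1(ii), with probability approaching one each remaining unit $i$ starts a chain $(Z_i,Z_{\ell(i)},\dots)$ of $m+1$ sample points. Select one such chain and use the weights of Lemma 3.2. As in the proof of Theorem 3.1,
$$B_m(Z_i,w_i)\lesssim(\log N/N)^{a_m}=o(N^{-\gamma}),\qquad\sum_j|R_{ij}|\lesssim N^{-c}$$
for some $c>0$.

It remains to control the columns of $R$. Given $z_0$, the chains $(z_0,\dots,z_j)$ have volume at most $C(\log N/N)^j$. The set of chains is invariant under translation, so the same bound holds given $z_j$.

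Suppose the selected chains of two units share a point. Cut the first chain at its earliest shared point, and cut the second at that same point. The resulting chains, of lengths $j+1$ and $k+1$, have only their last point in common. Integrating over the common point last, the expected number of such pairs of sample chains is at most
$$C\sum_{j,k\le m}N^{j+k+1}(\log N/N)^{j+k}\le CN(\log N)^{2m}.$$

Discard every unit whose chain meets more than $(\log N)^{2m+1}$ others. By Markov's inequality there are $o_p(N)$ such units. Each column of $R$ now has at most $1+(\log N)^{2m+1}$ nonzero entries, each $O(N^{-c})$. Hence $Q=o_p(1)$. □

**Proof of Theorem 4.1:** Almost surely, each unit is the nearest neighbor of a number of units that is bounded in terms of $K$. So the absolute row and column sums of $A_0$ are bounded. By Lemma 4.1 the same holds for $A$ with probability approaching one, and the absolute entries of $A-A_0$ sum to $o_p(N)$.

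Let $q_{0j}'$ be the rows of $A_0'A_0X$. It follows that $q_j$ and $q_{0j}$ are bounded, and that
$$\sum_j\|q_j-q_{0j}\|=o_p(N).\tag{A.8}$$
In particular $N^{-1}\tilde X'\tilde X=G+o_p(1)$, where $G=N^{-1}X'A_0'A_0X$.

Given $\mathbf Z$, $G$ is an average of bounded terms, each dependent on a bounded number of others. The $i$th term has conditional mean at least $\mathbb V(X_i|Z_i)$. So the eigenvalues of $G$ are bounded above and away from zero with probability approaching one. For a unit vector $t$, the Cauchy–Schwarz inequality gives $(t'Gt)^2\le CN^{-1}\sum_j(t'q_{0j})^2$. Hence the same eigenvalue bounds hold for $N^{-1}\sum_jq_{0j}q_{0j}'$.

Write $\mathbf g$ for the vector of values $g(Z_i)$. Then
$$\tilde X'\tilde X(\hat\beta-\beta)=\sum_jq_jU_j+\tilde X'A\mathbf g .$$
By (3.1) and Lemma 4.1, $\|A\mathbf g\|_\infty=o_p(N^{-\gamma})$. In case (a), $\tilde X$ is bounded, so the last term is $o_p(N^{1/2})$.

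In case (b), split $X$ into its conditional mean given $\mathbf Z$ and a residual. The mean contributes $N\cdot o_p(N^{-1/4})\cdot o_p(N^{-1/4})$. Given $\mathbf Z$, the residual contributes a term with mean zero and variance at most $C\|A'A\mathbf g\|^2=o_p(N)$. So the last term is again $o_p(N^{1/2})$.

By (A.8) and boundedness, $\sum_j(q_j-q_{0j})U_j$ has conditional mean zero and variance $o_p(N)$ given $(X,\mathbf Z)$. This proves the expansion. Given $(X,\mathbf Z)$, Lyapunov's theorem shows that $\sum_jq_{0j}U_j$ is asymptotically normal with variance $\Sigma=\sum_jq_{0j}q_{0j}'\,\mathbb E[U_j^2|X_j,Z_j]$. The eigenvalues of $\Sigma/N$ are bounded above and away from zero with probability approaching one.

Finally, consider the middle matrix in $\hat V$, divided by $N$. Replacing $\hat\beta$ by $\beta$ changes it by $o_p(1)$. It then equals
$$N^{-1}\sum_jq_jq_j'\,(g(Z_j)+U_j)\big((AU)_j+(A\mathbf g)_j\big).$$
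Since $A_{jj}=1\{j\in\mathcal I\}$, its conditional mean is $\Sigma/N+o_p(1)$. Its random part consists of linear and quadratic forms in the independent $U_j$. Their conditional variances are $O_p(1/N)$, because the fourth moments and the absolute row and column sums of $A$ are bounded. Hence $N\hat V=G^{-1}(\Sigma/N)G^{-1}+o_p(1)$, which completes the proof. □

## References

Abadie, A., and G. Imbens (2006), "Large Sample Properties of Matching Estimators for Average Treatment Effects," *Econometrica* 74, 235–267.

Alexander, J., and A. Hirschowitz (1995), "Polynomial Interpolation in Several Variables," *Journal of Algebraic Geometry* 4, 201–222.

Arias-Castro, E., D. Donoho, X. Huo, and C. Tovey (2005), "Connect the Dots: How Many Random Points Can a Regular Curve Pass Through?" *Advances in Applied Probability* 37, 571–603.

Blekherman, G., and Z. Teitler (2015), "On Maximum, Typical and Generic Ranks," *Mathematische Annalen* 362, 1021–1031.

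Cattaneo, M., M. Jansson, and W. Newey (2018), "Inference in Linear Regression Models with Many Covariates and Heteroscedasticity," *Journal of the American Statistical Association* 113, 1350–1361.

Davydov, O., and R. Schaback (2016), "Optimal Stencils in Sobolev Spaces," arXiv:1611.04750.

Dobriban, E., R. Mukherjee, J. Robins, and Z. Wang (2026), "Improved Variance Estimation in Homoskedastic Nonparametric Random-Design Regression via a Two-Scale Approach," arXiv:2609.08783.

Haussler, D., and E. Welzl (1987), "ε-Nets and Simplex Range Queries," *Discrete and Computational Geometry* 2, 127–151.

Holzmann, H., and A. Meister (2024), "Multivariate Root-n-Consistent Smoothing Parameter Free Matching Estimators and Estimators of Inverse Density Weighted Expectations," arXiv:2407.08494.

Imbens, G., and J. Porter (2005), "Bias-adjusted Nearest Neighbor Estimation for the Partial Linear Model," unpublished manuscript.

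Kline, P., R. Saggio, and M. Sølvsten (2020), "Leave-Out Estimation of Variance Components," *Econometrica* 88, 1859–1898.

Robinson, P. (1988), "Root-N-Consistent Semiparametric Regression," *Econometrica* 56, 931–954.

Samworth, R. (2012), "Optimal Weighted Nearest Neighbour Classifiers," *Annals of Statistics* 40, 2733–2763.

Viel, S. (2026), "Nearest-Neighbour Matching on Unbounded Supports and Covariate Shift Transfer," arXiv:2605.16027.

Viel, S., L. Truquet, and I. Yamane (2025), "Convergence Rate for Nearest Neighbour Matching: Geometry of the Domain and Higher-Order Regularity," arXiv:2504.21633.

Yomdin, Y., and G. Comte (2004), *Tame Geometry with Application in Smooth Analysis*, Springer.

**Table 1: Numbers of Neighbors**

| $K$ | Imbens and Porter, $M(\lfloor K/2\rfloor,K)$ | Smallest $m$ with $a_m>1/2$ | Lower bound on $m^*(K)$ | Smallest $m$ with $a_m>1/4$ |
|---|---|---|---|---|
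| 3 | 4 | 2 | 2 | 1 |
| 4 | 15 | 4 | 2 | 2 |
| 5 | 21 | 6 | 3 | 2 |
| 6 | 84 | 9 | 4 | 2 |
| 8 | 495 | 23 | 7 | 4 |
| 10 | 3,003 | 60 | 15 | 6 |
| 20 | 30,045,015 | 8,153 | 606 | 70 |

The second column assumes $\lfloor K/2\rfloor+1$ derivatives. The third and fifth assume $m$ derivatives, and the fifth corresponds to case (b) of Theorem 4.1. The lower bound is $\lceil\max_k\binom Kk2^{-k}\rceil$.
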